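# Roughness and the Complexity of Path Following in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd suggested that, on fine discretizations of a continuous semi-infinite linear program, the number $n$ of constraints should give way in interior-point iteration bounds to the roughness of the data. We ask what the resulting bound is. We fix the number $m\ge2$ of variables, use a uniform mesh on $[0,1]$, and assume bounded data, a bounded feasible region and a Slater point. We count the line segments needed, in the worst case, to reduce the duality gap from $1$ to a small $\epsilon$ within the $\ell_\infty$-neighborhood of the central path.

For data with a large Lipschitz constant $R$, the count is $\exp(\Theta(\sqrt{R/\epsilon}))$ on all sufficiently fine meshes. For data with Hölder exponent $\alpha<1$ and a large enough Hölder constant, it is unbounded in $n$. When $m=2$ it is then $n^\theta$ up to logarithmic factors, where
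$$\theta=\min\Big\{\frac12,\ \frac{\sqrt{(1-\alpha)(1+3\alpha)}-(1-\alpha)}{2\alpha}\Big\}.$$
For every fixed $m$ the exponent has order $\sqrt{1-\alpha}$ as $\alpha\to1$.

## 1. Introduction

Todd [16] studied interior-point methods for the pair

$$\text{(SID)}\quad \max\ b^Ty,\qquad a(t)^Ty+\sigma(t)=\gamma(t),\quad \sigma(t)\ge0\quad(t\in T),$$

$$\text{(SIP)}\quad \min\int\gamma\xi,\qquad \int a\xi=b,\quad \xi\ge0,$$

where $a:T\to\mathbb R^m$ and $\gamma:T\to\mathbb R$ are continuous. He singled out the methods that are invariant under duplication of the constraints and extended them to these problems. He also set the goal of replacing $n$, in iteration bounds for $n$-point discretizations, by a measure of roughness. Our aim is to find the rate of exchange between the two, for path-following methods and $T=[0,1]$.

Tunçel and Todd [18] obtained, for some classes of problems, iteration bounds in terms of smoothness and accuracy. Schättler [14] extended the method of analytic centers to (SID). The basic reason that smoothness helps is familiar from work on Burg's entropy [4] and on state constraints [15]. The integral of $1/\sigma$ is controlled along the central path, and a Lipschitz function of one variable with this property cannot be very small. With Lipschitz constant $R$ and gap $\epsilon$, this gives slacks of at least $\exp(-O(R/\epsilon))$, and hence $\exp(O(R/\epsilon))$ steps on every mesh.

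In the other direction, Powell [13] showed that Karmarkar's algorithm can need order $n$ iterations on discretizations of a disc. Todd and Ye [17] proved a lower bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [7] came within logarithmic factors of $\sqrt n$, using problems of growing dimension. These results do not tie the lower bound to roughness, and we know of no earlier matching bounds in those terms.

We find that the worst case for Lipschitz data is neither polynomial nor exponential in $R/\epsilon$: it is exponential in the square root. The Lipschitz condition is also the exact threshold for mesh independence on the Hölder scale. Below it the count grows as a power of $n$, and it reaches the classical $\sqrt n$, up to logarithms, when $\alpha\le2/3$.

As in Allamigeon et al. [1, 2], we count the segments of the best polygonal path in a neighborhood of the central path. Our subject is the logarithmic barrier with uniform weights, which is the setting of [16]. Reweighted barriers such as that of Lee and Sidford [10] are not subject to our lower bounds.

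Section 2 states the results. Section 3 reduces the counting of steps to a covering problem, for which Section 4 gives upper bounds. Section 5 constructs the hard problems, and Section 6 contains concluding remarks.

## 2. Counting steps

We discretize on $T_n:=\{(2j-1)/2n: 1\le j\le n\}$. From now on $\int$ denotes the average over $T_n$, and the measure of a set is the fraction of mesh points in it. The discretized problems then look exactly like (SID) and (SIP), with $\xi$ equal to $n$ times the usual primal vector.

Write $\sigma(t,y):=\gamma(t)-a(t)^Ty$, and let $K$ be the set of $y$ with $\sigma(\cdot,y)\ge0$ on $T_n$. We assume that

$$\|b\|\le B,\qquad \|a(t)\|\le B,\qquad 1\le\gamma(t)\le B,\qquad \|y\|\le B\ \text{ on }K, \tag{1}$$

$$\|a(t)-a(t')\|+|\gamma(t)-\gamma(t')|\le R\,|t-t'|^\alpha, \tag{2}$$

where $0<\alpha\le1$. Put $d:=1/\alpha$ and $\eta:=d-1$.

A strictly feasible pair has duality gap $\mu=\int\xi\sigma$, and it is central if $\xi\sigma\equiv\mu$. For $\beta\in(0,1)$, the invariant neighborhood $\mathcal N_\infty(\beta)$ of [11, 16] consists of the strictly feasible pairs with

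$$(1-\beta)\mu\le\xi\sigma\le(1+\beta)\mu. \tag{3}$$

Call a polygonal path in $\mathcal N_\infty(\beta)$ *admissible* if it starts at the central pair with $\mu=1$, has nonincreasing $\mu$, and ends with $\mu\le\epsilon$. Let $N(\alpha,R,\epsilon,n)$ be the least number of segments in an admissible path, maximized over all problems satisfying (1) and (2). The worst problem may depend on $n$.

Fix $m\ge2$ and $\beta$, put $E:=64/(1-\beta)$, and fix $B\ge2E+m$. We always assume $\epsilon\le1/(8E)$ and $R\ge R_0$, where $R_0$ is a sufficiently large constant depending on $m,\beta,B,\alpha$. The letters $c$ and $C$ denote positive constants with the same dependence. In Theorem 2.2 and its proof they may also depend on $R$ and $\epsilon$. The symbol $C_m$ denotes a constant depending on $m$ alone.

**Theorem 2.1.** *Let $S:=R/\epsilon$, $n\ge S$ and $H:=\min\{S,\ln n\}$. Then*
$$c\sqrt{H\ln(2S/H)}\ \le\ \ln N(1,R,\epsilon,n)\ \le\ C\sqrt{H\ln(2S/H)}.$$
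*In particular, $N(1,R,\epsilon,n)=\exp(\Theta(\sqrt{R/\epsilon}))$ for all $n\ge e^{R/\epsilon}$.*

For $\alpha<1$, let $\theta$ be the smaller of $1/2$ and the positive root of

$$\theta^2=\eta(1-\theta). \tag{4}$$

This is the number displayed in the abstract. It equals $1/2$ exactly when $\alpha\le2/3$. For $\alpha=3/4$, say, it is $(\sqrt{13}-1)/6$.

**Theorem 2.2.** *Fix $\alpha<1$, $R$ and $\epsilon$, and write $N=N(\alpha,R,\epsilon,n)$. For all large $n$:*

*(i) $N\ge c\,n^\theta(\ln n)^{-\theta/\eta}$;*

*(ii) $N\le C\,n^{C_m\sqrt\eta}$;*

*(iii) if $m=2$, then $N\le C\,n^\theta(\ln n)^3$.*

Since $\theta\sim\sqrt\eta$ as $\alpha\to1$, parts (i) and (ii) give the order of the exponent for every $m$.

## 3. From steps to coverings

We begin with some consequences of (1) and (2). On $K$ all slacks are at most $2B^2$. For $0<r\le1$, let $\rho(r):=(r/BR)^d$. If $|t-t'|\le\rho(r)$, then

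$$\|a(t)-a(t')\|\le r,\qquad |\sigma(t,y)-\sigma(t',y)|\le r\quad(y\in K). \tag{5}$$

The mesh points within $\rho(r)$ of a given mesh point have measure at least $\rho(r)$.

Let $F(y):=-\int\ln\sigma(\cdot,y)$. For a unit vector $h$, (1) gives a mesh point with $a(t)^Th\ge1/B$. By (5), $a^Th\ge1/(2B)$ on a set of measure at least $\rho(1/(2B))$. Hence

$$\nabla^2F\succeq cR^{-d}I\quad\text{on the interior of }K. \tag{6}$$

The central point $y(\mu)$ minimizes $F(y)-b^Ty/\mu$, so it satisfies $\int a/\sigma=b/\mu$. It follows that $\int1/\sigma\le\int\gamma/\sigma=1+b^Ty/\mu$. For $\mu\ge\epsilon$ the path therefore lies in the convex set

$$Y:=\Big\{y:\ \sigma(\cdot,y)>0,\ \int1/\sigma(\cdot,y)\le\Lambda\Big\},\qquad \Lambda:=1+B^2/\epsilon.$$

On $Y$ every slack is at least $1/(n\Lambda)$. If $\alpha=1$ and some slack equals $s$, then summing over the mesh points on its longer side gives
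$$\Lambda\ge\int_0^{1/2}\frac{dx}{s+BRx},$$
so $s\ge e^{-BR\Lambda}$. Thus all slacks on $Y$ are at least $\delta_0$, where

$$\delta_0:=\frac1{n\Lambda}\quad(\alpha<1),\qquad \delta_0:=\max\Big\{\frac1{n\Lambda},\,e^{-BR\Lambda}\Big\}\quad(\alpha=1). \tag{7}$$

Unless stated otherwise, diameters refer to the invariant metric
$$\operatorname{dist}(y,y'):=\max_{t\in T_n}\big|\ln\sigma(t,y)-\ln\sigma(t,y')\big|.$$
This is a close relative of the Hilbert metric of $K$; see [3, 19] for coverings in that geometry. Let $U$ be the least number of sets of diameter at most $1$ that cover $Y$.

A set of bounded diameter containing $y_0$ is bounded in the norm
$$\|h\|_0:=\max_{t\in T_n}|a(t)^Th|/\sigma(t,y_0),$$
and on it this norm is equivalent to $\operatorname{dist}$. So replacing the diameter $1$ by another fixed number changes $U$ by at most a constant factor.

A covering bounds the number of steps only if the path does not return to the same set too often. To show this we combine Taylor approximation, in the manner of Yomdin [20], with Bézout's theorem, which Dedieu, Malajovich and Shub [6] applied to the central path. Let $G:=\lceil C\ln(R/\delta_0)\rceil$ with $C$ large.

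**Proposition 3.1.** *Fix $\omega\in(0,1/10]$, and let the constants depend also on $\omega$. Consider subintervals of $[\epsilon,1]$ with disjoint interiors, on each of which the path $y(\mu)$ has diameter at least $\omega$. There are at most $CUG^m$ of them. Consequently, there is an admissible path with at most $CUG^m$ segments.*

**Proof.** Cover $Y$ by $CU$ subsets of diameter at most $\omega$. Shorten each interval to $[\mu',\mu'']$ so that $\operatorname{dist}(y(\mu'),y(\mu))\le\omega/2$ on it, with equality at $\mu''$. Assign it to a subset containing $y(\mu')$.

Fix one subset and a point $y_0$ in it. On each interval assigned to this subset,
$$\|y(\mu)-y_0\|_0\le1/4,\qquad \|y(\mu')-y(\mu'')\|_0\ge\omega/4.$$

Let $\Omega:=\{y:\|y-y_0\|_0\le1/2\}$ and $u:=a^T(y-y_0)/\sigma(\cdot,y_0)$, and define the polynomial
$$\tilde F(y):=F(y_0)+\int\sum_{j=1}^Gu^j/j.$$
On $\Omega$ we have $|F-\tilde F|\le2^{-G}$. The second derivative of the sum tends to $(1-u)^{-2}$ uniformly for $|u|\le1/2$, so $\nabla^2\tilde F$ is positive definite on $\Omega$.

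Let $\tilde y(\mu)$ minimize $\tilde F-b^Ty/\mu$ over $\Omega$. On the assigned intervals, $\tilde y(\mu)$ minimizes $F-b^Ty/\mu$ to within $2^{1-G}$. By (6), $\|\tilde y(\mu)-y(\mu)\|^2\le CR^d2^{-G}$. Since $\|h\|_0\le B\|h\|/\delta_0$, our choice of $G$ gives $\|\tilde y(\mu)-y(\mu)\|_0\le\omega/16$. On each assigned interval, then, $\tilde y$ is interior to $\Omega$ and has $\|\cdot\|_0$-length at least $\omega/8$.

We now bound the total length of $\tilde y$ in the interior of $\Omega$, where it is smooth. Among the functionals $h\mapsto a(t)^Th/\sigma(t,y_0)$, choose $f_1,\dots,f_m$ with the largest absolute determinant. Cramer's rule gives $\|h\|_0\le\sum_i|f_i(h)|$.

Suppose $f_i(\tilde y(\mu)-y_0)$ takes the value $v$ with nonzero derivative. Then $(y,\tau)=(\tilde y(\mu),1/\mu)$ is a nonsingular solution of the square polynomial system
$$\nabla\tilde F(y)=\tau b,\qquad f_i(y-y_0)=v.$$
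By Bézout's theorem, the number of nonsingular solutions is at most the product of the degrees, hence at most $G^m$. Integrating over $|v|\le1/2$ shows that $f_i(\tilde y)$ has total variation at most $G^m$. So at most $8mG^m/\omega$ intervals are assigned to each subset.

For the last claim, choose $\omega$ with $e^{6\omega}\le1+\beta$. Divide $[\epsilon,1]$ greedily into intervals on which the path has diameter at most $\omega$ and $\ln\mu$ varies by at most $\omega$. Since $\ln(1/\epsilon)\le G$, there are at most $CUG^m$ of them. Between the two ends of such an interval, $\sigma$ changes by a factor of at most $e^\omega$, and $\xi=\mu/\sigma$ by at most $e^{2\omega}$. Along the chord, $\xi\sigma$ is therefore within a factor $e^{6\omega}$ of its average, and (3) holds. $\square$

Given $y(1)$, such a path can be computed with $O(nG^2)$ arithmetic operations per segment, using box-constrained Newton steps like those of [5]. Suppose $y_0$ approximates $y(\mu)$ to within $e^{-CG}$. Choose the $f_i$ by Gram–Schmidt with pivoting, so that $\|h\|_*:=\max_i|f_i(h)|$ satisfies $\|h\|_*\le\|h\|_0\le2^m\|h\|_*$. Put $\omega':=2^{-m}\omega$, and let $z(\mu')$ minimize $F-b^Ty/\mu'$ over the box $\|y-y_0\|_*\le\omega'$, which has only $2m$ facets.

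On this box the Hessian lies between $(1+\omega)^{-2}$ and $(1-\omega)^{-2}$ times $\nabla^2F(y_0)$. A Newton step with the latter matrix, projected onto the box in its norm, therefore halves the error. All the norms involved agree to within $e^{O(G)}$, so $O(G)$ steps give $z(\mu')$ to within $e^{-CG}$.

Accept $\mu'$ if the computed point is within $3\omega'/4$ of $y_0$ in $\|\cdot\|_*$. Then $z(\mu')$ is interior to the box and equals $y(\mu')$. We first try $\mu'=\max\{\epsilon,e^{-\omega}\mu\}$, and if this fails we bisect $O(G)$ times between it and $\mu$. As $z$ has Lipschitz constant $e^{O(G)}$, bisection ends at an accepted $\mu'$ with $\|y(\mu')-y_0\|_*\ge\omega'/2$. Proposition 3.1, with a smaller $\omega$, bounds the number of such steps. For given $G$ the method uses only averages and maxima over the constraints, so it is invariant in the sense of [16].

## 4. Upper bounds

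It remains to estimate $U$. For $0<r\le1$, partition $[0,1]$ into equal intervals with length between $\rho(r)/2$ and $\rho(r)$. Those containing a mesh point are the *$r$-intervals*, and in each such $I$ we fix a mesh point $t_I$.

If $\sigma(t_I,y)\le\lambda r$, then all mesh points within $\rho(r)$ of $t_I$ have slack at most $(\lambda+1)r$. A mesh point is that close to at most six of the $t_I$. Hence, for $y\in Y$,

$$\#\{I:\sigma(t_I,y)\le\lambda r\}\ \le\ \frac{6\operatorname{meas}\{\sigma(\cdot,y)\le(\lambda+1)r\}}{\rho(r)}\ \le\ 6(\lambda+1)\Lambda(BR)^d\,r^{-\eta}. \tag{8}$$

Thus few essentially different constraints are nearly active at any one point of $Y$. We pass from one point to all of $Y$ by means of the identity

$$\sigma(t,y')+\sigma(t',y)=\sigma(t,y)+\sigma(t',y')+(a(t)-a(t'))^T(y-y'). \tag{9}$$

**Proposition 4.1.** *Let $\eta\le1$, $0<\ell\le1/2$ and $\ell\le r_0\le1$. Put $r_j:=r_0\ell^j$, and let $J\ge1$ satisfy $r_J<\delta_0$. Let $Z\subseteq Y$ be convex and $k_1,\dots,k_J\ge1$. Suppose that, for each $y\in Z$ and $1\le j\le J$, at most $k_j$ of the $r_j$-intervals have $\sigma(t_I,y)\le5r_j$. Then $Z$ is covered by*
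$$C\,(JR\,k_1\cdots k_J/\ell)^{C_m}$$
*sets of diameter at most $1$.*

**Proof.** Call an $r_j$-interval $I$ *active* for a set $W$ if $\sigma(t_I,y)\le2r_j$ for some $y\in W$, which we call a witness. Let $M_i(j)$ be the largest number of active $r_j$-intervals for a convex $W\subseteq Z$ of dimension at most $i$. Then $M_i(0)\le M:=2(BR/\ell)^2$, and $M_0(j)\le k_j$ for $j\ge1$. We claim that, for $i,j\ge1$,

$$M_i(j)\le k_j\big(M_i(j-1)+A\,M_{i-1}(j-1)\big),\qquad A:=C\ell^{-m-1}. \tag{10}$$

Cut the affine hull of $W$ into cubes of Euclidean diameter $\ell$. At most $C/\ell$ of the cutting hyperplanes, and at most $C/\ell^m$ of the cubes, meet $W$. Label each active $r_j$-interval $I'$ by the $r_{j-1}$-interval $I$ containing $t_{I'}$ and by a cube containing its witness.

Suppose $I'$ and $I''$, with witnesses $y'$ and $y''$, have the same label. By (5), (9) and the nonnegativity of slacks,
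$$\sigma(t_{I'},y'')\le4r_j+r_{j-1}\ell=5r_j.$$
So each label is used at most $k_j$ times.

To count the labels, note that the witness lies in the convex set
$$W_I:=\{y\in W:\sigma(t_I,y)\le2r_{j-1}\}.$$
At most $M_i(j-1)$ of these sets are nonempty. One that meets no cutting hyperplane lies in a single cube. If $W_I$ meets a cutting hyperplane, then $I$ is active for the section of $W$ by that hyperplane. This happens for at most $(C/\ell)M_{i-1}(j-1)$ intervals $I$, each of which gives at most $C/\ell^m$ labels. This proves (10), and induction on $j$ yields

$$M_i(j)\le M\,k_1\cdots k_j\,(1+jA)^i. \tag{11}$$

Now take all the $r_0$-intervals, together with the $r_j$-intervals active for $Z$ for $1\le j<J$. Cut each chosen $r_j$-interval into at most $C/\ell^2$ pieces of length at most $\rho(r_{j+1}/10)$. From each piece that contains a mesh point, select one as a *test point*.

Given $y\in Z$ and $t\in T_n$, put $s:=\sigma(t,y)>r_J$, and let $j\ge0$ be least with $r_{j+1}<s$. Either $j=0$ or $s\le r_j$, so the $r_j$-interval containing $t$ was chosen. Hence some test point $t'$ has $|\sigma(t,\cdot)-\sigma(t',\cdot)|\le s/10$ on $K$. If the test slacks at $y'\in Z$ are within a factor $1.1$ of those at $y$, then $\sigma(t,y')\le1.31s$. By symmetry, $\operatorname{dist}(y,y')\le1$.

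It therefore suffices to cut $Z$ by the hyperplanes $\sigma(t',y)=(1.1)^q\delta_0$, where $t'$ is a test point and $q=0,1,\dots$. At most $CJ/\ell$ values of $q$ are needed. An arrangement of $V$ hyperplanes has $O(V^m)$ faces, and (11) bounds the number of test points. $\square$

**Proof of Theorem 2.2(ii).** If $\eta>1$, use the standard bound $O(\sqrt n\ln(1/\epsilon))$ for short-step methods [9, 12]. (Indeed, $|d\ln\sigma/d\ln\mu|\le\sqrt n$ on the central path, so the chords of Section 3 give this bound.)

If $\eta\le1$, apply Proposition 4.1 with $Z=Y$, $r_0=1$, $\ell=n^{-\sqrt\eta}$ and $J=\lceil2/\sqrt\eta\rceil$. Then $n^{-3}\le r_J\le n^{-2}<\delta_0$. By (8) we may take $k_j=Cn^{3\eta}$, so that $k_1\cdots k_J\le Cn^{9\sqrt\eta}$. Proposition 3.1 completes the proof. $\square$

For Lipschitz data, applying (8) separately at each scale would lose too much. We must use the fact that all scales share the single bound $\Lambda$.

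**Proof of the upper bound in Theorem 2.1.** Define the convex functions
$$\psi_r(y):=\frac{6BR}{r^2}\int\max\{7r-\sigma(\cdot,y),\,0\}.$$
By the first inequality in (8), at most $\psi_r(y)$ of the $r$-intervals have $\sigma(t_I,y)\le5r$. The sum of $7/r$ over the powers of two with $r>\sigma/7$ is at most $98/\sigma$. Hence

$$\sum_{q\ge0}\psi_{2^{-q}}(y)\le CS\qquad(y\in Y). \tag{12}$$

Let $L:=\lceil\sqrt{H\ln(2S/H)}\,\rceil$ and $\ell:=2^{-L}$. Since $n\ge S$, we have $\ln(2S/H)\le H$. It follows that $L\le CH$ and $\ln S\le CL$. Also $\ln(1/\delta_0)\le CH$ by (7). We can therefore choose $J$ with $H/L\le J\le CH/L$ and $\ell^J<\delta_0$.

Given $y\in Y$, (12) provides $r_0\in\{1,\frac12,\dots,2^{1-L}\}$ with $\sum_{j=1}^J\psi_{r_j}(y)\le CS/L$. The integers $k_j:=1+\lfloor\psi_{r_j}(y)\rfloor$ then have sum at most $XJ$, where $X:=CS/H$.

There are at most $(eX)^J$ sequences of $J$ positive integers with such a sum, and each has product at most $X^J$. Thus $Y$ is the union of at most $L(eX)^J$ convex sets
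$$Z=\{y\in Y:\psi_{r_j}(y)\le k_j\text{ for }1\le j\le J\}.$$
Proposition 4.1 applies to each of them and gives
$$\ln U\le C(L+\ln S+J\ln X)\le CL.$$
Since $G\le CH$, the result follows from Proposition 3.1. $\square$

In the plane the constraints can be ordered, and this yields the exact exponent. Let $m=2$, $\alpha<1$ and $\lambda:=7B^2$. For $\delta\le1/2$, a *$\delta$-contact* is a pair $(t,y)\in T_n\times Y$ with $\sigma(t,y)\le\delta$. Two $\delta$-contacts are *separated* if $\sigma(t,y')+\sigma(t',y)\ge\lambda\delta$. Let $P(\delta)$ be the largest size of a pairwise separated family. The next result improves, for the set $Y$, the classical estimate $C\delta^{-1/2}$ for planar convex bodies (see Dudley [8]).

**Proposition 4.2.** *$P(\delta)\le C\delta^{-\theta}$, where $C$ may depend on $R$ and $\epsilon$ but not on $n$.*

**Proof.** Take a largest separated family, and assume $P(\delta)\ge8$. Each contact has $a(t)^Ty\ge1/2$, so $\|a(t)\|\ge1/(2B)$. After permuting the coordinates and changing their signs, we find $q+1$ contacts, with $q\ge P(\delta)/8$, for which $a_2\ge|a_1|$. These have $1/(3B)\le a_2\le B$.

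Put $w:=a_1/a_2\in[-1,1]$. Applying (9) to the constraints divided by $a_2$ gives, for any two of these contacts,
$$(w-w')(y_1-y_1')\ge\lambda\delta/B-6B\delta\ge\delta.$$
So they can be ordered with both $w$ and $y_1$ increasing. The $q$ increments of $y_1$ sum to at most $2B$, and those of $w$ to at most $2$. The Cauchy–Schwarz inequality gives

$$P(\delta)\le C\delta^{-1/2}. \tag{13}$$

This settles the case $\theta=1/2$, so let $\theta<1/2$.

At least $q/2$ increments of $y_1$ are at most $4B/q$, and the corresponding increments of $w$ are at least $q\delta/(4B)$. Also $|w-w'|\le6B\|a-a'\|$. The contacts at the lower ends of these increments therefore have vectors $a(t)$ that are pairwise more than
$$r:=\delta P(\delta)/(200B^2)$$
apart.

Suppose $\delta\le r\le1/2$. By (5), these contacts lie in distinct $r$-intervals, and they are also $r$-contacts. Each of them, say $(t,y)$, fails to be separated at scale $r$ from some member $(t',y')$ of a largest separated family of $r$-contacts. Then $\sigma(t,y')\le\lambda r$, so the $r$-interval $I$ containing $t$ has $\sigma(t_I,y')\le(\lambda+1)r$. By (8),

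$$P(\delta)\le Cr^{-\eta}P(r). \tag{14}$$

Let $X:=\sup_\delta\delta^\theta P(\delta)$, which is finite by (7) and (13). Choose $\delta$ with $P(\delta)\ge X\delta^{-\theta}/2$, and suppose $X$ exceeds a large constant. Then $r\ge\delta$. Moreover, (13) forces $\delta$ to be so small that $r\le C\sqrt\delta\le1/2$.

Now (4) says that $(1-\theta)(\eta+\theta)=\theta$, and $r\ge cX\delta^{1-\theta}$. So (14) gives
$$X\delta^{-\theta}/2\le CXr^{-\eta-\theta}\le CX^{1-\eta-\theta}\delta^{-\theta}.$$
Hence $X\le C$. $\square$

**Proof of Theorem 2.2(iii).** Let $\delta$ be a power of two with $\delta_0\le\delta\le1/(4\lambda)$. Consider the points $y\in Y$ whose least slack lies in $(\delta/2,\delta]$. By maximality of a separated family, each has $\sigma(t',y)\le\lambda\delta$ for one of $P(\delta)$ mesh points $t'$.

Replace $y$ by $(1-\tau)y$, where $0\le\tau\le2\lambda\delta$ is chosen to make the slack at $t'$ equal to $\lambda\delta$. Every slack $\sigma$ becomes $(1-\tau)\sigma+\tau\gamma$, so the point moves a bounded distance. It lands on the line segment where $\sigma(t',\cdot)=\lambda\delta$ and all slacks are at least $\delta/2$.

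Parametrize this segment by $[0,1]$, and cut it at the points $2^{-j}$ and $1-2^{-j}$ with $\delta\le2^{-j}\le1/2$. An affine function with values in $[\delta/2,2B^2]$ varies by a bounded factor on each piece. So the points under consideration are covered by $CP(\delta)\ln(1/\delta)$ sets of bounded diameter.

The points of $Y$ not treated for any $\delta$ have all slacks at least $c$, and they form one set of bounded diameter. Summing over $\delta$ gives $U\le Cn^\theta\ln n$. Now apply Proposition 3.1. $\square$

## 5. Lower bounds

Our problems have a nearly flat polygonal ceiling. The objective presses the iterates against it and drags them sideways. Continuity forces each facet to be accompanied by nearly active constraints, which push the iterates away. We keep this push small by taking the slopes of the facets from a Cantor set.

Let $V_1,\dots,V_Q>0$ satisfy $V_{q+1}\le V_q/2$, and $V_{q+1}\le V_q/4$ if $\alpha=1$. In this section put
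$$r_q:=2^{-q}V_q,\qquad \delta:=r_Q,\qquad g(r):=\#\{q:r_q<r\le V_q\},\qquad \Gamma:=8/(1-\beta).$$
Sums over $r$ run through the powers of two in $(\delta,1]$.

**Proposition 5.1.** *There are an absolute constant $C_1$ and a constant $c_0=c_0(m,\beta,\alpha)>0$ such that the following holds for all sufficiently large $R$. If*

$$V_1\le\frac\epsilon4,\qquad \delta\ge\frac{\epsilon}{c_0n},\qquad \sum_r2^{g(r)}r^\eta\le\frac{c_0R^d}{\epsilon}, \tag{15}$$

*then there is a problem satisfying (1), and (2) with $C_1R$ in place of $R$, on which every admissible path has at least $(2^Q-1)/(\Gamma+2)$ segments.*

**Proof.** *The ceiling.* For $0\le i<2^Q$ with binary digits $i_1\dots i_Q$, most significant first, let $w_i:=\sum_qi_qV_q$. These slopes increase with $i$ and lie in $[0,\epsilon/2]$. A *$q$-block* is the set of indices with given first $q$ digits. The first slopes of consecutive $q$-blocks differ by at least $V_q$.

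Let $\phi$ be the convex function with $\phi(0)=0$ and slope $w_i$ on $[i2^{-Q},(i+1)2^{-Q})$, extended linearly outside $[0,1]$. Write $\phi(x)=\max_i(w_ix-e_i)$. Then $e_0=0$ and $0\le e_{i+1}-e_i\le w_{i+1}-w_i$. The $i$th *facet* is the constraint
$$w_iy_1+y_2\le1+e_i,$$
and its slack is denoted by $s_i(y)$.

Let $\iota(y)$ be the index of the interval containing $y_1$, taken to be $0$ if $y_1<0$ and $2^Q-1$ if $y_1\ge1$. For feasible $y$, the slack $s_i(y)$ is at least the integral of $|\phi'-w_i|$ between the $i$th interval and $y_1$. Consequently,

$$s_i(y)\ge(|i-\iota(y)|-1)\,\delta, \tag{16}$$

$$s_i(y)\ge r_q\quad\text{if the $q$-blocks of $i$ and $\iota(y)$ are at least three apart.} \tag{17}$$

*The data.* Place the facets in order at mesh points, starting from the first. If $i$ and $i+1$ first differ in digit $q$, leave a gap of $\lceil n(2V_q/R)^d\rceil/n$ between them. Any two indices that first differ in digit $q$ are separated by such a gap, and their slopes differ by at most $2V_q$. So $w_i$ and $e_i$ are $\alpha$-Hölder functions of position, with constant $R$.

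A $q$-block contains $2^{l-q-1}$ gaps belonging to digit $l$, for each $l>q$. By the decay of the $V_l$, it spans a length of at most

$$C(V_{q+1}/R)^d+2^{Q-q}/n,\qquad\text{where }V_{Q+1}:=0. \tag{18}$$

By (15), $2^Q/n=V_Q/(n\delta)\le c_0/4$. Hence $n$ is large and all facets lie in $[0,1/8]$.

On $[0,1/4]$, interpolate the data of the facets linearly, keeping them constant before the first facet and after the last. Then add $\min\{1,R\chi(t)^\alpha\}$ to $\gamma$, where $\chi(t)$ is the distance from $t$ to the nearest facet. If that facet is the $i$th, then for feasible $y$,

$$\sigma(t,y)\ge\tfrac12s_i(y)+\min\{1,R\chi(t)^\alpha\},\qquad \sigma(t,y)\ge\min_js_j(y). \tag{19}$$

On $[1/4,1]$, let $(a,\gamma)$ be piecewise linear. Its first leg goes to the trivial constraint $0^Ty\le1$, and all slacks on this leg are at least $1$. From the trivial constraint it goes out to, and back from, each of the *walls*
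$$y_1\le2,\qquad -y_1\le E,\qquad -y_2\le2,\qquad \pm y_j\le1\quad(3\le j\le m).$$
It pauses for a time $1/4$ at the first wall and for a time $1/(8m)$ at each of the others. This needs a Lipschitz constant depending only on $m$ and $\beta$.

Finally, let $b:=(8\epsilon,7,0,\dots,0)^T$. Then (1) holds, and (2) holds with constant $C_1R$. Call a constraint *upper* if $a_2>0$. The upper constraints are those on $[0,1/4]$ and on the first leg, and they satisfy $a_2\le1$ and $0\le a_1\le\epsilon a_2/2$.

*The push of the upper constraints.* We claim that, if $y$ is feasible and all $s_i(y)\ge\delta$, then

$$\int_{\rm upper}1/\sigma\le\Phi:=2+Cc_0/\epsilon, \tag{20}$$

where $C$ depends only on $\alpha$.

Given $r$, let $q:=\#\{l:r_l\ge r\}$ and $q':=\#\{l:V_l\ge r\}=q+g(r)$. Suppose an upper constraint has $\sigma(t,y)<r/2$. By (19), $t$ is within $(r/R)^d$ of a facet with $s_i(y)<r$. By (17), all such facets lie in five $q$-blocks, and hence in $5\cdot2^{g(r)}$ of the $q'$-blocks. Since $V_{q'+1}<r$, (18) shows that these $t$ have measure at most
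$$C\big(2^{g(r)}(r/R)^d+2^{Q-q}/n\big).$$

All upper slacks are at least $\delta$, and those that are at least $1/2$ contribute at most $2$ to the integral. Therefore
$$\int_{\rm upper}1/\sigma\le2+CR^{-d}\sum_r2^{g(r)}r^\eta+\frac Cn\sum_r\frac{2^{Q-q}}r.$$
In the last sum, the terms with a given $q$ have $r>r_{q+1}$, so they total at most $2^{Q+2}/V_{q+1}$. The whole sum is thus at most $8/\delta$. Now (15) gives (20).

*The iterates.* Put $\mu_1:=8E\epsilon\le1$, and take $c_0$ so small that $\Phi\le3/\mu_1$. Consider a pair in $\mathcal N_\infty(\beta)$ with $\mu\le\mu_1$. It has $\xi\le2\mu/\sigma$, and the equation $\int a\xi=b$ has three consequences.

(a) *Some facet has $s_i(y)<\delta$.* Otherwise the second coordinate and (20) give $7\le2\mu\Phi\le6$. In particular, $y_2\ge0$.

(b) *If $\mu=\mu_1$, then $y_1<0$.* Suppose $y_1\ge0$. The wall $y_1\le2$ occupies measure at least $1/8$, so it contributes at least $(1-\beta)\mu/16=4\mu/E$ to $\int a_1\xi$. A constraint with $a_1<0$ has slack at least $E|a_1|$, so these together contribute at least $-2\mu/E$. Hence $b_1\ge2\mu_1/E=16\epsilon$, which is false.

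(c) *If $\mu\le\epsilon$, then $y_1>1$.* Suppose $y_1\le1$. All constraints on the excursions to $y_1\le2$ and to $-y_2\le2$ then have slack at least $1$. The second coordinate gives $\int_{\rm upper}a_2\xi\le7+2\mu\le9$. The first then gives $8\epsilon\le2\mu+9\epsilon/2$, which is false.

Now take an admissible path and discard the part with $\mu>\mu_1$. By (b) and (c), $\iota$ goes from $0$ to $2^Q-1$ along what remains. Consider a segment from $(\xi,\sigma)$, with gap $\mu$, to $(\xi',\sigma')$. Condition (3) at its midpoint gives $\xi\sigma'/4\le2\mu$. Since $\xi\sigma\ge(1-\beta)\mu$,

$$\sigma'\le\Gamma\sigma. \tag{21}$$

The facet supplied by (a) at the start of the segment thus has slack less than $\Gamma\delta$ at its end. By (16), $\iota$ changes by at most $\Gamma+2$ between the two. $\square$

In the next two proofs we apply the proposition with $R/C_1$ in place of $R$.

**Proof of the lower bound in Theorem 2.1.** Let $\kappa:=\log_2(2S/H)$, so that $1\le\kappa\le CH$. For a small constant $c_1$, put
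$$V_q:=\epsilon\,4^{-q}\,2^{-q^2/\kappa},\qquad Q:=\lfloor c_1\sqrt{H\kappa}\rfloor.$$
Then $\log_2(\epsilon/\delta)=3Q+Q^2/\kappa\le Cc_1H$. So $\delta\ge\epsilon/\sqrt n\ge\epsilon/(c_0n)$.

If $q<q'$ are both counted by $g(r)$, then $2^{-q}V_q<V_{q'}$. This gives $q'^2-q^2<\kappa q$, and so $q'-q<\kappa/2$. Hence $2^{g(r)}\le4S/H$. Also $g(r)=0$ for $r>\epsilon$. The sum in (15) is therefore at most
$$\log_2(2/\epsilon)+(4S/H)(Cc_1H+1).$$
This is at most $c_0S/C_1$ when $c_1$ is small and $R_0$ is large. Proposition 5.1 now gives $\ln N\ge cQ$. $\square$

**Proof of Theorem 2.2(i).** Put
$$v:=\tfrac12\epsilon(\ln n)^{-1/\eta},\qquad V_q:=v\,2^{-q(1-\theta)/\theta},$$
so that $r_q=v\,2^{-q/\theta}$. Let $Q$ be largest with $r_Q\ge\epsilon/(c_0n)$. Then $2^Q\ge c\,n^\theta(\ln n)^{-\theta/\eta}$.

For $r>v$ we have $g(r)=0$. For $r=v2^{-x}$ with $x\ge0$, $g(r)$ counts only integers in $(\theta x,\ \theta x/(1-\theta)]$. Since $\theta^2/(1-\theta)\le\eta$, we get $g(r)\le1+\eta x$, that is,
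$$2^{g(r)}r^\eta\le2v^\eta\le2/\ln n.$$
There are $O(\ln n)$ terms with $r\le v$. So the sum in (15) is bounded by a constant depending only on $\alpha$, and Proposition 5.1 applies when $R\ge R_0$. $\square$

The path-following algorithms of [16, Section 4] need not keep whole segments in $\mathcal N_\infty(\beta)$. One of them imposes only the left inequality in (3). We show that the same constraints slow them down as well. Their directions satisfy

$$\sigma\Delta\xi+\xi\Delta\sigma=\zeta\mu-\xi\sigma \tag{22}$$

for a fixed $\zeta\in(0,1)$, and they preserve the equality constraints.

**Proposition 5.2.** *Consider any algorithm that starts at the central pair with $\mu=1$ and takes steps of length $\tau\in(0,1]$ along these directions. Suppose its iterates are strictly feasible and satisfy $\xi\sigma\ge(1-\beta)\mu$. Fix a sufficiently small $\epsilon$, and then a sufficiently large $B$. The lower bounds in Theorems 2.1 and 2.2 then hold for the worst-case number of iterations needed to reach $\mu\le\epsilon$, with constants that may also depend on $\zeta$ and $\epsilon$.*

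**Proof.** Let $p:=\xi\sigma$. Positivity of the new $\xi$ gives $\tau\Delta\xi/\xi>-1$. By (22), $\tau\Delta\sigma/\sigma\le1+1/(1-\beta)$, so consecutive iterates satisfy (21).

Also by (22),
$$\Delta\xi\,\Delta\sigma\le\frac{(\zeta\mu-p)^2}{4p}\le\frac p4+\frac{\mu}{4(1-\beta)}.$$
The new values therefore satisfy
$$p^+\le(1-3\tau/4)\,p+\tau\Gamma\mu/4,\qquad \mu^+=(1-\tau+\tau\zeta)\mu.$$
Choose $\nu\in(0,1]$ with $\zeta^\nu\ge1/2$. By concavity, $(1-\tau+\tau\zeta)^\nu\ge1-\tau/2$. Induction then gives $p\le\Gamma\mu^\nu$ at every iterate.

Use the constraints of Proposition 5.1 with $b:=(1/E,\,2\Gamma\Phi,\,0,\dots,0)^T$. Statement (a) holds at every iterate, by (20) and $p\le\Gamma$. The calculation in (b) shows that $y_1<0$ at the start. If $\mu\le\epsilon$ and $y_1\le1$, the calculation in (c) gives
$$1/E\le\Gamma\epsilon^\nu+\tfrac12\epsilon\,\Gamma(2\Phi+1).$$
This is false when $\epsilon$ and $c_0$ are small. The count of steps from (a), (16) and (21) is unchanged, and so are the two choices of the $V_q$. $\square$

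## 6. Concluding remarks

For a fixed number of variables and an interval of constraints, roughness does replace $n$ when the data are Lipschitz. The price is $\exp(\Theta(\sqrt{R/\epsilon}))$ segments. For Hölder exponents below one, the worst case keeps growing with the mesh. These lower bounds measure the cost of following the central path of a fine discretization. They do not measure the difficulty of (SID) itself, which a much coarser mesh already approximates well.

Some questions remain. For $m\ge3$ and $2/3<\alpha<1$ we have determined the exponent only up to a factor depending on $m$, and we do not know whether it exceeds $\theta$. Our hard problems vary with the mesh, and we have not shown that a single problem attains the exponent $\theta$. Finally, the upper bounds are attained by the method of Section 3. We do not claim them for the longest-step rules of [11, 16].

## References

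[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018), 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than simplex," arXiv:2206.08810.

[3] S. Arya and D.M. Mount, "On the duality of coverings in Hilbert geometry," arXiv:2603.18929.

[4] J.M. Borwein and A.S. Lewis, "Partially-finite programming in $L_1$ and the existence of maximum entropy estimates," *SIAM Journal on Optimization* 3 (1993), 248–267.

[5] M.B. Cohen, A. Mądry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *Proceedings of FOCS* (2017).

[6] J.-P. Dedieu, G. Malajovich and M. Shub, "On the curvature of the central path of linear programming theory," *Foundations of Computational Mathematics* 5 (2005), 145–171.

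[7] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008), 1–14.

[8] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory* 10 (1974), 227–236.

[9] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* 44 (1989), 1–26.

[10] Y.T. Lee and A. Sidford, "Path finding methods for linear programming," *Proceedings of FOCS* (2014).

[11] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993), 964–981.

[12] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: Linear programming," *Mathematical Programming* 44 (1989), 27–41.

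[13] M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993), 153–197.

[14] U. Schättler, "An interior-point method for semi-infinite programming problems," *Annals of Operations Research* 62 (1996), 277–301.

[15] A. Schiela, "Barrier methods for optimal control problems with state constraints," *SIAM Journal on Optimization* 20 (2009), 1002–1031.

[16] M.J. Todd, "Interior-point algorithms for semi-infinite programming," *Mathematical Programming* 65 (1994), 217–245.

[17] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996), 233–252.

[18] L. Tunçel and M.J. Todd, "Asymptotic behavior of interior-point methods: a view from semi-infinite programming," *Mathematics of Operations Research* 21 (1996), 354–381.

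[19] C. Vernicos and C. Walsh, "Flag-approximability of convex bodies and volume growth of Hilbert geometries," *Annales Scientifiques de l'École Normale Supérieure* 54 (2021), 1297–1314.

[20] Y. Yomdin, "Volume growth and entropy," *Israel Journal of Mathematics* 57 (1987), 285–300.
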